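# Sequential Lagrangian Duality for Abstract Convex Programs by Direct Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Jeyakumar and Lee proved that a convex program over a reflexive Banach space is in perfect duality with its sequential Lagrangian dual. They assume a continuous convex objective and a continuous cone-convex constraint map into a Banach space ordered by a closed convex cone, but no regularity condition. We give a short proof under the same hypotheses, including attainment of the dual value. The $n$-th multiplier is read off from a hyperplane separating a fixed closed convex set from a ball of radius $n$. The proof uses no conjugate functions and no minimax theorem, and it treats feasible and infeasible programs together.

## 1 Introduction and Preliminaries

We study the convex program with a cone constraint

$$
(P)\qquad \text{Minimize } f(x)\quad\text{subject to } g(x)\in -S .
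$$

Unless stated otherwise, $X$ is a real reflexive Banach space, $Z$ is a real Banach space, and $S\subset Z$ is a nonempty closed convex cone. The function $f:X\to\mathbb R$ is continuous and convex, and $g:X\to Z$ is continuous and $S$-convex. The feasible set is $A:=g^{-1}(-S)$, and $\inf(P):=+\infty$ when $A$ is empty. Convex semidefinite programs are the special case in which $X=\mathbb R^m$, $g$ is affine and $S$ is the cone of positive semidefinite matrices.

Ordinary Lagrangian duality can fail for (P). The limiting Lagrangians of Duffin [8], Borwein [2], and Blair, Duffin and Jeroslow [1] repair it by means of a linear perturbation that tends to zero. Dinh, Jeyakumar and Lee [6] (see also [7]) kept the ordinary Lagrangian and replaced the multiplier by a sequence of multipliers. Their main result is perfect duality for the resulting dual problem [6, Theorem 3.2], with attainment for feasible programs [6, Theorem 3.1].

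The proof in [6] starts from an imported description of the closure of a cone of conjugate epigraphs. It then applies an exact infimal convolution formula, extracts a sequence from a weak\* closure, and gives a separate argument for infeasible programs. Later asymptotic Farkas lemmas, such as those in [4, 5], also rest on conjugate calculus. Another natural route is to apply a minimax theorem such as Fan's [10] on larger and larger balls. That route leaves the construction of the multipliers to the minimax theorem. It also needs weak lower semicontinuity of the Lagrangian and the description of $S$ by its polar.

The purpose of this note is to obtain the multipliers directly. The whole construction is the proof of Theorem 2.1, which needs only strict separation and the weak compactness of balls. Two of its ideas are classical: separating the epigraph of a perturbed problem (see [12]), and using compactness to remove a duality gap. The simplification comes from two choices.

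- We separate in $X\times Z\times\mathbb R$, without projecting out the variable $x$. The set to be separated is then visibly closed.
- We make the separation gap large and divide by $1+\tau$, where $\tau\ge0$ is the coefficient of the objective. Thus $\tau>0$ never has to be proved, and vertical hyperplanes and infeasible programs need no special treatment.

The duality theorems themselves are those of [6]. What we contribute is the proof.

We write $Y'$ for the continuous dual of a space $Y$, and
$$S^+:=\{\lambda\in Z' : \lambda(s)\ge0\ \ \forall s\in S\}.$$
The map $g$ is **$S$-convex** if $tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S$ for all $x,y\in X$ and $t\in[0,1]$. The composition $\lambda\circ g$ is written $\lambda g$, and the **Lagrangian** is
$$L(x,\lambda):=f(x)+\lambda g(x).$$
Since $X$ is reflexive, each ball $B_n:=\{x\in X:\|x\|\le n\}$ is weakly compact [3, Theorem 3.17]. Our other tool is the strict separation theorem.

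**Lemma 1.1** [13, Theorems 3.4(b) and 3.12]. *Let $E$ and $K$ be disjoint nonempty convex subsets of a real Hausdorff locally convex space $Y$, with $E$ closed and $K$ weakly compact. For each $c>0$ there is $\varphi\in Y'$ such that*
$$\varphi(y)\ \ge\ \sup_K\varphi+c\qquad\forall y\in E .$$

This is the usual statement in the weak topology, in which $E$ is still closed. Multiplying $\varphi$ by a positive constant makes the gap as large as $c$.

## 2 Dual Characterizations of Convex Systems

The system $g(x)\in -S$ need not be consistent in the following theorem. For $\alpha=+\infty$, statement (i) says exactly that it is inconsistent.

**Theorem 2.1** *For each $\alpha\in\mathbb R\cup\{+\infty\}$ the following statements are equivalent:*

(i) $g(x)\in -S\ \Longrightarrow\ f(x)\ge\alpha$;

(ii) *there is a sequence $(\lambda_n)\subset S^+$ with $\liminf_{n\to\infty}L(x,\lambda_n)\ge\alpha$ for all $x\in X$.*

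**Proof.** [(ii) ⇒ (i)] If $x\in A$, then $L(x,\lambda_n)\le f(x)$ for every $n$.

[(i) ⇒ (ii)] Put $\alpha_n:=\min\{\alpha,n\}-1/n$, so that $\alpha_n<\alpha$, $\alpha_n\le n$ and $\alpha_n\to\alpha$. In $X\times Z\times\mathbb R$ consider
$$
E:=\{(x,z,r): z-g(x)\in S,\ r\ge f(x)\},\qquad K_n:=B_n\times\{0\}\times\{\alpha_n\}.
$$
The set $E$ is closed and convex by the assumptions on $f$, $g$ and $S$, and $K_n$ is convex and weakly compact. They are disjoint, because $(x,0,\alpha_n)\in E$ would give $g(x)\in-S$ and $f(x)\le\alpha_n<\alpha$.

Lemma 1.1 with $c=2n$ gives $(u_n,\mu_n,\tau_n)\in X'\times Z'\times\mathbb R$ such that
$$
u_n(x)+\mu_n\big(g(x)+s\big)+\tau_n\big(f(x)+t-\alpha_n\big)\ \ge\ n\|u_n\|+2n \tag{1}
$$
for all $x\in X$, $s\in S$ and $t\ge0$. Since $s$ and $t$ range over cones, $\mu_n\in S^+$ and $\tau_n\ge0$. Define
$$\lambda_n:=\frac{\mu_n}{1+\tau_n}\in S^+ .$$

Fix $x\in X$ and let $n\ge\max\{\|x\|,-f(x)\}$. Then $u_n(x)\le n\|u_n\|$, so (1) with $s=0$ and $t=0$ gives
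$$\mu_ng(x)+\tau_n\big(f(x)-\alpha_n\big)\ge2n.$$
Adding $f(x)-\alpha_n$ to both sides, we obtain
$$
(1+\tau_n)\big(L(x,\lambda_n)-\alpha_n\big)\ \ge\ 2n+f(x)-\alpha_n\ \ge\ n+f(x)\ \ge\ 0 .
$$
Thus $L(x,\lambda_n)\ge\alpha_n$ for all large $n$, and (ii) follows. □

Theorem 2.1 is all that Section 3 needs. For consistent systems and finite $\alpha$, [6, Theorem 2.1] lists one more equivalent condition, and we show for completeness that it too follows from (1). For $h:X\to\mathbb R$, the epigraph of the conjugate of $h$ is
$$\operatorname{epi}h^*=\{(v,\gamma)\in X'\times\mathbb R: v(x)-h(x)\le\gamma\ \ \forall x\in X\}.$$
Put $M:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda g)^*$.

**Proposition 2.1** *Let $A\ne\emptyset$ and $\alpha\in\mathbb R$. Then statement* (i) *of Theorem 2.1 is equivalent to*
$$(0,-\alpha)\in\operatorname{epi}f^*+\operatorname{cl}M, \tag{2}$$
*where the closure may be taken in either the weak\* or the norm topology.*

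**Proof.** Suppose that (2) holds with the weak\* closure, say $(v,\gamma)\in\operatorname{cl}M$ and $(-v,-\alpha-\gamma)\in\operatorname{epi}f^*$. Let $x\in A$. Every $(w,\beta)\in M$ satisfies $w(x)\le\beta$, so $v(x)\le\gamma$. Hence $f(x)\ge\alpha+\gamma-v(x)\ge\alpha$.

Conversely, assume (i) and fix $a\in A$. The open convex set $\{(x,r):r>f(x)\}$ does not meet the convex set $A\times\{\alpha\}$. By the separation theorem for an open convex set [13, Theorem 3.4(a)], there are $v\in X'$ and $\rho,c\in\mathbb R$ with
$$v(x)+\rho r>c\ge v(y)+\rho\alpha\qquad\text{whenever } r>f(x),\ y\in A .$$
Taking $x=y=a$ shows that $\rho>0$, so we may assume $\rho=1$. With $\gamma:=c-\alpha$ we get $(-v,-\alpha-\gamma)\in\operatorname{epi}f^*$ and $-v\ge-\gamma$ on $A$. It remains to show that $(v,\gamma)$ is in the norm closure of $M$.

Apply the construction of (1) with $-v$ in place of $f$ and $-\gamma$ in place of $\alpha$, so that now $\alpha_n\to-\gamma$. For $n>\|a\|$, taking $x=a$, $s=0$ and $t=0$ gives
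$$\tau_n\big(-v(a)-\alpha_n\big)\ \ge\ (n-\|a\|)\,\|u_n\|+2n .$$
Hence $\tau_n>0$ and $\|u_n\|/\tau_n\to0$. Dividing (1), with $s=0$ and $t=0$, by $\tau_n$ shows that
$$\big(v-u_n/\tau_n,\ -\alpha_n\big)\in\operatorname{epi}\big((\mu_n/\tau_n)g\big)^*\subset M.$$
These points converge in norm to $(v,\gamma)$. □

## 3 Sequential Lagrangian Duality

We now deduce the duality results of [6] from Theorem 2.1. For a sequence $\Lambda=(\lambda_n)\subset S^+$, write
$$L^\infty(x,\Lambda):=\liminf_{n\to\infty}L(x,\lambda_n).$$

### Sequential Lagrangian Minimax

**Theorem 3.1** *Whether or not* (P) *is feasible, there is a sequence $\bar\Lambda\subset S^+$ such that*
$$
\inf_{x\in X}\sup_{\Lambda\subset S^+}L^\infty(x,\Lambda)=\sup_{\Lambda\subset S^+}\inf_{x\in X}L^\infty(x,\Lambda)=\inf_{x\in X}L^\infty(x,\bar\Lambda)=\inf(P).
$$

**Proof.** Take $\bar\Lambda$ from Theorem 2.1 with $\alpha=\inf(P)$, or take any sequence in $S^+$ if $\inf(P)=-\infty$. Then
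$$
\inf(P)\le\inf_{x}L^\infty(x,\bar\Lambda)\le\sup_{\Lambda}\inf_{x}L^\infty(x,\Lambda)\le\inf_{x}\sup_{\Lambda}L^\infty(x,\Lambda)\le\inf(P).
$$
The first inequality is the choice of $\bar\Lambda$, and the next two hold for any function of two variables. The last holds because $L^\infty(x,\Lambda)\le f(x)$ for all $x\in A$ and all $\Lambda$. □

### Perfect Duality

The **sequential Lagrangian dual problem** of [6] is
$$
(\widetilde D)\qquad \max_{\Lambda\subset S^+}\ \inf_{x\in X}L^\infty(x,\Lambda).
$$
A minimization problem is **consistent** if its value is not $+\infty$, and a maximization problem if its value is not $-\infty$. Two such problems are in **perfect duality** [2, 11] if their values agree whenever one of the values is finite, and also whenever both problems are consistent.

**Theorem 3.2** *The problems* (P) *and $(\widetilde D)$ have the same value in $[-\infty,+\infty]$, and $(\widetilde D)$ attains it. In particular, they are in perfect duality.*

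**Proof.** This is the equality of the last three terms in Theorem 3.1. □

**Remark 3.1** It is noted in [6] that reflexivity is assumed in order to avoid nets. Our proof also gives the net versions of Theorems 2.1, 3.1 and 3.2 when $X$ and $Z$ are real Hausdorff locally convex spaces, the other assumptions being unchanged.

Index the multipliers by pairs $(F,n)$, where $F\subset X$ is finite and nonempty, ordered by inclusion in $F$ and by size in $n$. In the proof of Theorem 2.1, replace $B_n$ by the compact set $\operatorname{conv}F$. The term $n\|u_n\|$ in (1) becomes the maximum of $u_{F,n}$ over $F$. The same calculation then gives $L(x,\lambda_{F,n})\ge\alpha_n$ whenever $x\in F$ and $n\ge-f(x)$. The proofs of Theorems 3.1 and 3.2 are unchanged.

For sequences, reflexivity cannot simply be dropped.

**Example 3.1** *Let $X=\ell^\infty$, $Z=\ell^2$, $S=\{0\}$ and $g(x)=(x_k/k)_{k\ge1}$. Let $f$ be a continuous linear functional on $\ell^\infty$ that equals $\lim_k x_k$ on convergent sequences. Then $\inf(P)=0$, but $(\widetilde D)$ has value $-\infty$.*

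Indeed, $A=\{0\}$, so $\inf(P)=0$. Suppose that $L^\infty(\cdot,\Lambda)$ is bounded below for some $\Lambda=(\lambda_n)$. Being positively homogeneous, it is then nonnegative. Applying this to $x$ and $-x$ gives $\lambda_ng(x)\to-f(x)$ for every $x\in\ell^\infty$.

Each functional $\lambda_ng$ is represented by an element of $\ell^1$, and $\ell^1$ is weakly sequentially complete [9, Theorem IV.8.6]. So $f$ is also represented by an element of $\ell^1$. This is impossible, since $f$ vanishes on all the unit vectors while $f(1,1,\dots)=1$.

### Semidefinite Duality

Let $f:\mathbb R^m\to\mathbb R$ be convex, and let $F(x):=F_0+\sum_{i=1}^m x_iF_i$, where $F_0,\dots,F_m$ are real symmetric matrices of the same order.

**Theorem 3.3** *With the maximum taken over sequences of positive semidefinite matrices,*
$$
\inf\{f(x):F(x)\succeq0\}=\max_{(Z_n)}\ \inf_{x\in\mathbb R^m}\Big(f(x)-\limsup_{n\to\infty}\operatorname{Tr}[Z_nF(x)]\Big),
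$$
*and the maximum is attained.*

**Proof.** A finite convex function on $\mathbb R^m$ is continuous, and the positive semidefinite cone $S$ satisfies $S^+=S$ for the trace inner product. Apply Theorem 3.2 with $g=-F$. □
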